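# Envelopes and the stopping point of partial least squares\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook, Helland and Su showed that the population SIMPLS algorithm builds the predictor envelope one dimension at a time. This article gives a short, self-contained proof, based on one orthogonal projection and one dimension count. The algorithm is taken to stop when no covariance with the response remains. Any number of responses is allowed, ties may be broken arbitrarily, and the predictor covariance matrix may be singular provided that its column space contains the regression coefficients. The same argument covers population NIPALS and univariate partial least squares.

\* AMS subject classification: Primary 62J05; Secondary 62H12. Keywords and phrases: envelopes; Krylov subspaces; NIPALS; partial least squares; SIMPLS.

## 1 Introduction

Partial least squares (PLS) predicts a response $\mathbf y\in\mathbb R^r$ from a few linear combinations of a predictor $\mathbf x\in\mathbb R^p$. The combinations are specified by an algorithm, so it takes a theorem to say what they estimate. For $r=1$, Wold et al. (1984) related PLS to conjugate gradients, and Helland (1988, 1990) described its target through Krylov sequences and eigenvectors of the predictor covariance matrix. For general $r$ the target was identified by Cook, Helland and Su (2013; hereinafter CHS). Their central result, Proposition 4.1, states that the population weight vectors of the SIMPLS algorithm (de Jong, 1993) form a basis of an envelope in the sense of Cook, Li and Chiaromonte (2007, 2010).

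This connection has since been developed, for NIPALS as well as SIMPLS, by Cook (2018) and Cook and Forzani (2020, 2021, 2024). It also motivates envelope versions of sparse PLS (Zhu and Su, 2020) and functional PLS (Wu, Antonelli and Su, 2025).

The aim of this article is to prove the result of CHS more simply. Their proof follows each maximization inside the envelope. Here no maximization is solved. It is enough to record one subspace that contains each new weight vector, because that single inclusion shows both that the algorithm cannot leave the envelope and that it cannot stop before filling it.

Section 2 reviews envelopes. Section 3 states the result for SIMPLS and compares its proof with earlier arguments. NIPALS and univariate PLS are treated in Section 4, and Section 5 is a brief discussion. Proofs are in Appendix A and use no result from the literature on envelopes or PLS.

The notation is as follows. The column space of a matrix $\mathbf M$ is $\mathrm{span}(\mathbf M)$, and the image of a subspace $\mathcal R$ under $\mathbf M$ is $\mathbf M\mathcal R$. The sum of two subspaces is $\mathcal R_1+\mathcal R_2$, and $\subset$ denotes strict inclusion. Lengths, projections and orthogonality refer to the usual inner product unless another is named.

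## 2 Envelopes

Let $\mathbf x$ and $\mathbf y$ have finite second moments, and suppose that

$$\mathbf y=\boldsymbol\mu+\boldsymbol\beta^T(\mathbf x-\boldsymbol\mu_{\mathbf x})+\boldsymbol\varepsilon, \tag{1}$$

where $\boldsymbol\mu_{\mathbf x}=\mathrm E(\mathbf x)$, the matrix $\boldsymbol\beta\in\mathbb R^{p\times r}$ is non-zero, and $\boldsymbol\varepsilon$ has mean zero and is uncorrelated with $\mathbf x$. Write $\boldsymbol\Sigma=\mathrm{var}(\mathbf x)$ and $\mathcal B=\mathrm{span}(\boldsymbol\beta)$. Then $\boldsymbol\Sigma_{\mathbf{xy}}=\mathrm{cov}(\mathbf x,\mathbf y)=\boldsymbol\Sigma\boldsymbol\beta$ has column space $\boldsymbol\Sigma\mathcal B$.

**Definition 2.1** (Cook, Li and Chiaromonte, 2010) *A subspace $\mathcal R$ reduces $\boldsymbol\Sigma$ if $\boldsymbol\Sigma$ maps each of $\mathcal R$ and $\mathcal R^\perp$ into itself. When $\mathcal B\subseteq\mathrm{span}(\boldsymbol\Sigma)$, the envelope $\mathcal E=\mathcal E_{\boldsymbol\Sigma}(\mathcal B)$ is the intersection of the subspaces that reduce $\boldsymbol\Sigma$ and contain $\mathcal B$.*

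The condition $\mathcal B\subseteq\mathrm{span}(\boldsymbol\Sigma)$ is also part of the definition in CHS, and it is automatic when $\boldsymbol\Sigma>0$. It is assumed throughout. Let $m=\dim(\mathcal E)$.

Because $\boldsymbol\Sigma$ is symmetric, $\boldsymbol\Sigma\mathcal R\subseteq\mathcal R$ already implies $\boldsymbol\Sigma\mathcal R^\perp\subseteq\mathcal R^\perp$. Thus $\mathcal E$ is the smallest subspace $\mathcal R$ satisfying

$$\mathcal B\subseteq\mathcal R\quad\text{and}\quad\boldsymbol\Sigma\mathcal R\subseteq\mathcal R. \tag{2}$$

One such subspace is $\mathrm{span}(\boldsymbol\Sigma)$. Hence $\mathcal E\subseteq\mathrm{span}(\boldsymbol\Sigma)$, so $\boldsymbol\Sigma$ is positive definite, and in particular one-to-one, on $\mathcal E$.

## 3 Envelopes and SIMPLS

### 3.1 Review of SIMPLS

Population SIMPLS produces weight vectors $\mathbf w_1,\mathbf w_2,\ldots$ and subspaces $\mathcal W_k=\mathrm{span}(\mathbf W_k)$, where $\mathbf W_k=(\mathbf w_1,\ldots,\mathbf w_k)$ and $\mathcal W_0=\{0\}$. Given $\mathcal W_k$, the weight $\mathbf w_{k+1}$ is any solution of the problem

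$$\text{maximize }\ \|\boldsymbol\Sigma_{\mathbf{xy}}^T\mathbf w\|^2\quad\text{subject to}\quad\mathbf w\perp\boldsymbol\Sigma\mathcal W_k,\quad\|\mathbf w\|=1. \tag{3}$$

If no feasible vector gives a positive value, the algorithm stops and $\mathbf w_{k+1},\mathbf w_{k+2},\ldots$ are set to zero.

### 3.2 The stopping point

The following is Proposition 4.1 of CHS, with the stopping rule made explicit.

**Proposition 3.1** *Assume model (1) with $\mathcal B\subseteq\mathrm{span}(\boldsymbol\Sigma)$. For every choice of maximizers in (3), population SIMPLS produces exactly $m$ non-zero weights, and*

$$\mathcal W_0\subset\mathcal W_1\subset\cdots\subset\mathcal W_m=\mathcal E=\mathcal W_{m+1}=\mathcal W_{m+2}=\cdots. \tag{4}$$

In particular, the maximum in (3) is positive at each of the first $m$ steps. Running the algorithm for $m$ steps, as CHS do, is therefore the same as running it until no covariance remains.

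The proof rests on the inclusion

$$\mathbf w_{k+1}\in\boldsymbol\Sigma\mathcal B+\boldsymbol\Sigma\mathcal W_k, \tag{5}$$

which says that a maximizer wastes no length on directions that enter neither the objective nor the orthogonality constraint. This keeps the weights in $\mathcal E$. The algorithm stops at the first $q$ with $\boldsymbol\Sigma\mathcal B\subseteq\boldsymbol\Sigma\mathcal W_q$. At that point (5) collapses to $\mathcal W_q\subseteq\boldsymbol\Sigma\mathcal W_q$, and comparing dimensions shows that $\mathcal W_q$ reduces $\boldsymbol\Sigma$.

### 3.3 Comparisons with earlier arguments

CHS first solve a constrained eigenvector problem on a pair of orthogonal subspaces (their Lemma 6.1). They then decompose $\boldsymbol\Sigma$ and the constraints along $\mathcal E$ and $\mathcal E^\perp$, and apply the lemma to a decreasing sequence of subspaces of $\mathcal E$. The first two weights are worked out separately, and the general step is left to analogy. The proof given here needs neither the lemma nor the decomposition, uses no eigenvectors, and treats all steps at once.

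It also settles a point that is not verified in the manuscript of CHS dated December 17, 2012: the maximum in (3) must stay positive until $\mathcal E$ is filled. Knowing that the earlier weights lie in $\mathcal E$ is not enough for this. For instance, let $\boldsymbol\Sigma=\mathrm{diag}(1,2)$ and $\boldsymbol\beta=(1,1)^T$, so that $m=2$. A first weight proportional to $\boldsymbol\beta$ would lie in $\mathcal E$, yet it would stop the algorithm after one step. Inclusion (5) rules out such a weight.

The ingredients have precedents. Projecting a candidate to shorten it is the standard device behind representer theorems (Schölkopf, Herbrich and Smola, 2001), and the same principle underlies Lemma 6.1 of CHS. Inclusion (5) can also be read from de Jong's (1993) deflation form of SIMPLS. The dimension count adapts the familiar fact that a Krylov subspace containing the solution of its linear system is invariant; see Saad and Schultz (1986) and, for block Krylov subspaces, Gutknecht and Schmelzer (2009). What is observed here is that this count needs only (5), so it applies to $\mathcal W_k$ whether or not $\mathcal W_k$ is a Krylov subspace.

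This comparison is with the proof of CHS. I have not been able to consult the proofs in the later accounts of Cook (2018) and Cook and Forzani (2020, 2021, 2024).

## 4 NIPALS and univariate PLS

The results of this section are not needed for Proposition 3.1. They show that its proof also yields the other standard population descriptions of PLS.

### 4.1 Review of NIPALS

Population NIPALS starts from $\mathbf e_0=\mathbf x-\boldsymbol\mu_{\mathbf x}$ and $\mathbf f_0=\mathbf y-\boldsymbol\mu$. Let $\mathbf C_k=\mathrm{cov}(\mathbf e_k,\mathbf f_k)$. If $\mathbf C_k=0$, the algorithm stops and all later weights are zero. Otherwise it selects a non-zero $\mathbf w_{k+1}\in\mathrm{span}(\mathbf C_k)$ and forms the score $t_{k+1}=\mathbf w_{k+1}^T\mathbf e_k$. The score has positive variance, since $\mathrm{cov}(t_{k+1},\mathbf f_k)=\mathbf w_{k+1}^T\mathbf C_k\ne0$. Then $\mathbf e_{k+1}$ and $\mathbf f_{k+1}$ are the residuals from the population least squares regressions of $\mathbf e_k$ and $\mathbf f_k$ on $t_{k+1}$.

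The usual weight is a leading left singular vector of $\mathbf C_k$, but any selection is allowed here. When $r=1$, taking $\mathbf w_{k+1}=\mathbf C_k$ gives the univariate algorithm of Helland (1990). The symbols $\mathbf W_k$ and $\mathcal W_k$ are defined from the weights as before.

### 4.2 Envelopes and Krylov sequences

For the usual weights, the next result is known from the work of Cook and Forzani (2021, 2024).

**Proposition 4.1** *Assume model (1) with $\mathcal B\subseteq\mathrm{span}(\boldsymbol\Sigma)$. For every selection of weights, population NIPALS produces exactly $m$ non-zero weights, and its subspaces satisfy (4).*

For either algorithm and $1\le k\le m$, the PLS coefficient matrix with $k$ components is

$$\boldsymbol\beta_k=\mathbf W_k(\mathbf W_k^T\boldsymbol\Sigma\mathbf W_k)^{-1}\mathbf W_k^T\boldsymbol\Sigma_{\mathbf{xy}}.$$

Let $\mathcal K_k=\mathrm{span}(\boldsymbol\Sigma_{\mathbf{xy}},\boldsymbol\Sigma\boldsymbol\Sigma_{\mathbf{xy}},\ldots,\boldsymbol\Sigma^{k-1}\boldsymbol\Sigma_{\mathbf{xy}})$ be the $k$-th Krylov subspace, with $\mathcal K_0=\{0\}$.

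**Corollary 4.1** *Under the same assumptions, for both population algorithms:*

*(a) For $1\le k\le m$, $\boldsymbol\beta_k=\boldsymbol\beta$ if and only if $k=m$.*

*(b) If $r=1$, then $\mathcal W_k=\mathcal K_k$ for all $k$. In particular $\mathcal W_m=\mathcal K_m=\mathcal E$.*

This recovers the identification of the univariate PLS subspaces with Krylov subspaces and with the envelope (Helland, 1988, 1990; CHS, Proposition 3.2), without Vandermonde matrices.

## 5 Discussion

The covariance criterion determines the path that PLS takes through the envelope. The end point and the number of steps follow from three weaker facts: the weights satisfy (5), the non-zero weights are linearly independent, and the algorithm stops only when $\boldsymbol\Sigma\mathcal B\subseteq\boldsymbol\Sigma\mathcal W_k$. Any variant of PLS with these properties has the same population target. Such variants can still differ in their sampling behavior, which is not studied here, nor is the likelihood-based estimator of CHS.

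## Appendix A: Proofs

**Proposition 3.1.**

*Step 1: inclusion (5).* Let $\mathbf w_{k+1}\neq0$ and project it onto $\boldsymbol\Sigma\mathcal B+\boldsymbol\Sigma\mathcal W_k$. Inner products with vectors in that subspace are unchanged. The projection is therefore still orthogonal to $\boldsymbol\Sigma\mathcal W_k$ and has the same positive objective value in (3). If it were shorter than $\mathbf w_{k+1}$, rescaling it to unit length would exceed the maximum. So it equals $\mathbf w_{k+1}$, which proves (5).

*Step 2: the weights stay in $\mathcal E$.* If $\mathcal W_k\subseteq\mathcal E$, then (5) gives $\mathbf w_{k+1}\in\boldsymbol\Sigma\mathcal E\subseteq\mathcal E$. By induction all weights lie in $\mathcal E$. The non-zero weights are linearly independent, being orthogonal in the inner product $\mathbf u^T\boldsymbol\Sigma\mathbf v$ on $\mathcal E$. The algorithm therefore stops after some $q\le m$ steps, and $\dim(\mathcal W_k)=k$ for $k\le q$.

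*Step 3: the weights fill $\mathcal E$.* Stopping means that every vector orthogonal to $\boldsymbol\Sigma\mathcal W_q$ is orthogonal to $\boldsymbol\Sigma\mathcal B$, that is,

$$\boldsymbol\Sigma\mathcal B\subseteq\boldsymbol\Sigma\mathcal W_q. \tag{6}$$

By (5) and (6), each of $\mathbf w_1,\ldots,\mathbf w_q$ lies in $\boldsymbol\Sigma\mathcal W_q$, so $\mathcal W_q\subseteq\boldsymbol\Sigma\mathcal W_q$. A linear map cannot increase dimension, so $\boldsymbol\Sigma\mathcal W_q=\mathcal W_q$. Since $\boldsymbol\Sigma$ is one-to-one on $\mathcal E$, (6) also gives $\mathcal B\subseteq\mathcal W_q$. Thus $\mathcal W_q$ is a subspace of $\mathcal E$ that satisfies (2). By minimality $\mathcal W_q=\mathcal E$, and so $q=m$. ∎

**Proposition 4.1.** First, $\mathbf e_k$ and $\mathbf f_k$ are the residuals from the least squares regressions, with intercept, of $\mathbf x$ and $\mathbf y$ on $\mathbf W_k^T\mathbf x$. This is clear for $k=0$. If it holds for $k$, then $t_{k+1}$ is the residual of $\mathbf w_{k+1}^T\mathbf x$ on $\mathbf W_k^T\mathbf x$. Regressing out $t_{k+1}$ is then the Gram–Schmidt step that adds $\mathbf w_{k+1}^T\mathbf x$ to the regressors, so the claim holds for $k+1$.

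Consequently $\mathbf f_k=\mathbf y-\boldsymbol\mu-\mathbf b_k^T(\mathbf x-\boldsymbol\mu_{\mathbf x})$ for a matrix $\mathbf b_k$ with columns in $\mathcal W_k$. Moreover $\mathbf f_k$ is uncorrelated with $\mathbf W_k^T\mathbf x$, and hence with $\mathbf x-\mathbf e_k$. It follows that

$$\mathbf C_k=\mathrm{cov}(\mathbf x,\mathbf f_k)=\boldsymbol\Sigma\boldsymbol\beta-\boldsymbol\Sigma\mathbf b_k,\qquad\mathbf W_k^T\mathbf C_k=0.$$

The first relation gives (5), and it gives (6) when $\mathbf C_q=0$. The second shows that the non-zero weights are mutually orthogonal, hence linearly independent. These three facts are all that Steps 2 and 3 above require of the algorithm. ∎

**Corollary 4.1.** *Proof of (a):* The columns of $\boldsymbol\beta_k$ are the projections of those of $\boldsymbol\beta$ onto $\mathcal W_k$ in the $\boldsymbol\Sigma$ inner product on $\mathcal E$. So $\boldsymbol\beta_k=\boldsymbol\beta$ if and only if $\mathcal B\subseteq\mathcal W_k$. This inclusion holds for $k=m$. Conversely, it implies (6) with $k$ in place of $q$, and Step 3 then gives $k=m$.

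*Proof of (b):* The Krylov subspaces are nested and satisfy $\mathcal K_{k+1}=\boldsymbol\Sigma\mathcal B+\boldsymbol\Sigma\mathcal K_k$. Induction using (2) and (5) gives $\mathcal W_k\subseteq\mathcal K_k\subseteq\mathcal E$. When $r=1$, $\dim(\mathcal K_k)\le\min(k,m)=\dim(\mathcal W_k)$, so $\mathcal W_k=\mathcal K_k$. ∎
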